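# Classification without Dictators: The Bayesian Price of Truthfulness Is Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several agents each label their own input points, and one classifier must be chosen for all of them. If truthful labeling has to be a dominant strategy, the attainable approximation ratio deteriorates as the agents hold more data. We ask whether this loss is caused by the privacy of the labels or by the insistence on dominant strategies.

When the labelings of different agents are independent, the cause is dominant strategies. For every concept class, every arrangement of the input points and every product prior, we give a Bayesian incentive compatible mechanism, without payments, whose expected risk is at most $2+\sqrt2$ times the expected optimum. No constant below 3 is possible. In contrast, strategyproof mechanisms that know the same prior can be forced to lose a factor of $\Omega(k^{1/5})$, where $k$ is the size of the largest dataset, already for linear separators in the plane. The mechanism rests on a result about metric assignment problems: lotteries can remove all envy while increasing the cost by only a constant factor.

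**Keywords:** Mechanism design, Classification, Bayesian incentive compatibility, Envy-freeness

## 1. INTRODUCTION

A classification mechanism receives labeled examples and selects a classifier from a given *concept class*. We consider the case where the examples are divided among $n$ agents, each holding at most $k$ of them. Everyone knows where the examples are, but only their owner knows their labels. The designer wants few errors overall, whereas each agent wants few errors on its own examples and will misreport if that helps. Payments are unavailable.

Meir, Procaccia and Rosenschein [16] showed that *strategyproof* (SP) mechanisms, under which honesty is optimal whatever the others report, perform poorly in this model. Collecting more data from each agent makes the guarantee worse. Their lower bounds, however, use the incentives of an agent who knows exactly how all other agents have labeled their points. This suggests a question:

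> *How much accuracy does truthfulness cost when each agent has only statistical knowledge of the others' labels? Must the cost still depend on the amount of data, or on the concept class?*

The appropriate requirement is *Bayesian incentive compatibility* (BIC): honesty must minimize an agent's expected risk when the others are honest.

**A motivating example.** A bank wants one rule for approving loans, and asks each branch to label its own applications. The branches serve different populations, so they label different points, and a simple rule cannot satisfy them all. Past years reveal how each branch tends to label, but this year's opinions depend on local events that only the branch observes. A branch that mildly favors a group of applicants may claim to favor it strongly, so that the unavoidable errors fall elsewhere. The bank would like to prevent this without letting one branch choose the rule.

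**Previous work on truthful learning.** Following work on regression by Dekel et al. [3], Meir et al. obtained constant ratios for two constant classifiers [14] and for *shared inputs*, where all agents label the same points [15]. With shared inputs the optimal randomized ratio is $3-2/n$ [13].

For unrestricted inputs, [16] proves a deterministic lower bound that is linear in the total number of examples, and a randomized lower bound of $\Omega(k)$ in a model with private weights. Its Iterative Random Dictator mechanism has ratio $sk+1$ on an input space of size $s$, and $O(k^2)$ for linear separators on the line. See [17] for a journal treatment of the subject. Balkanski and Zhu [1] give SP mechanisms a prediction of the optimal classifier, and obtain mostly negative results for general classes.

**Bayesian reductions and money.** With payments, an algorithm can be made BIC by replacing each report with a random *surrogate* that is distributed according to the prior. This idea is due to Hartline and Lucier [7]. It was extended to general types by Hartline, Kleinberg and Malekian [6] and by Bei and Huang [2]; see also [4]. These papers are the closest to ours in technique, and we use their resampling scheme. They charge prices to ensure that no type prefers the surrogates of another. The new step here is to ensure this with no prices and at bounded cost.

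**Our results.** We assume that the agents' labelings are independent and have known distributions. The labels within one agent's dataset may be arbitrarily correlated.

Our main result (Theorem 4.1) is a BIC $(2+\sqrt2)$-approximation mechanism. The ratio does not depend on $n$, on $k$, on the input points, or on the concept class, which may have infinite VC dimension. In fact any learning algorithm can be made BIC, without changing the distribution of its output, so that each agent's expected risk grows by at most this factor.

Two lower bounds accompany it. The constant cannot be reduced below 3. Moreover, the improvement is not explained by knowledge of the prior or by averaging over it, since SP mechanisms with both advantages still lose $\Omega(k^{1/5})$. The latter bound does not follow from worst-case bounds, which need not yield a hard prior with independent agents. Both bounds hold for conjunctions and for linear separators.

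**Other related work.** Jackson and Sonnenschein [10] also dispense with money by making reports conform to the prior, but they link many independent copies of a decision, whereas we have one. Hylland and Zeckhauser [9] construct envy-free, Pareto efficient lotteries for assignment problems; we need a bound on total cost. Our lower bound for SP mechanisms is in the spirit of the random dictatorship theorems of Gibbard [5] and Hylland [8]. We prove it directly, because a mechanism that is good on average need not respect unanimity.

**Structure of the paper.** Section 2 gives the definitions. Section 3 proves the lower bounds for two toy problems, and Section 4 presents the mechanism. Section 5 transfers the lower bounds to standard concept classes.

## 2. MODEL

A concept class $\mathcal C$ is a nonempty set of functions from an input space to $\{+,-\}$. Agent $i$ holds a public list $X_i$ of $m_i$ input points, possibly with repetitions. Its *type* is a private labeling $Y_i\in\mathcal Y_i=\{+,-\}^{m_i}$. As in [16], copies of a point may have different labels. Put $m=\sum_i m_i$ and $k=\max_i m_i$.

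Let $\mathrm{err}_i(c,Y_i)$ be the number of examples of agent $i$ that $c$ mislabels, and let $\mathrm{err}(c,Y)=\sum_i\mathrm{err}_i(c,Y_i)$. The *risk* of agent $i$ is $\mathrm{err}_i/m_i$, and the *global risk* is $\mathrm{err}/m$. The normalizations affect neither incentives nor ratios, so we count errors throughout. For a lottery over classifiers, the same symbols denote expectations.

A *mechanism* $\mathcal M$ maps each profile $Y=(Y_1,\dots,Y_n)$ to a lottery over $\mathcal C$. It is SP if for all $i$, $Y$ and $\overline Y_i$,

$$\mathrm{err}_i(\mathcal M(Y_i,Y_{-i}),Y_i)\le \mathrm{err}_i(\mathcal M(\overline Y_i,Y_{-i}),Y_i).\tag{1}$$

An *instance* consists of the lists $X_i$ and a product prior $\mu=\mu_1\times\dots\times\mu_n$ over profiles. Mechanisms may depend on the instance. A mechanism is BIC if (1) holds in expectation over $Y_{-i}\sim\mu_{-i}$, for all $i$ and all $Y_i,\overline Y_i\in\mathcal Y_i$, including types of probability zero. Every SP mechanism is BIC.

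Our benchmark chooses the best classifier after seeing the true labels:

$$\mathrm{OPT}(\mu)=\mathbb E_{Y\sim\mu}\Big[\min_{c\in\mathcal C}\mathrm{err}(c,Y)\Big].$$

It is attained by *empirical risk minimization* (ERM). A mechanism is an *$\alpha$-approximation* on the instance if $\mathbb E_{Y\sim\mu}[\mathrm{err}(\mathcal M(Y),Y)]\le\alpha\cdot\mathrm{OPT}(\mu)$.

## 3. LOWER BOUNDS FOR TWO TOY PROBLEMS

We first show that a known product prior does not rescue SP mechanisms.

The problem GRID has four input points: an *outer* point and an *inner* point for each $i\in\{1,2\}$. A classifier is a pair of levels $(\ell_1,\ell_2)\in\{0,1,2\}^2$ with $\ell_1+\ell_2\le2$. It labels outer point $i$ positively if and only if $\ell_i\ge1$, and inner point $i$ positively if and only if $\ell_i=2$. There are six classifiers.

**THEOREM 3.1.** *For every integer $L\ge20$ there is a two-agent instance of GRID, with $k=\Theta(L^5)$, on which no randomized SP mechanism is an $(L/360000)$-approximation.*

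In the instance below, each agent cares much more about its outer point than about its inner point. A good mechanism must therefore settle conflicts at $(1,1)$. We show that this gives each agent so much influence at another profile that no lottery can accommodate both.

**PROOF.** Let $h=200L$. Agent $i$ holds $hL^4$ copies of outer point $i$, $hL^3$ copies of inner point $i$, and $h$ copies of each of the other two points. We call these last $2h$ examples *light*.

For a lottery, write $x_i=\Pr[\ell_i\ge1]$ and $z_i=\Pr[\ell_i=2]$. Then

$$z_i\le x_i,\qquad z_1+x_2\le1,\qquad z_2+x_1\le1,\qquad z_1+z_2\le1.\tag{2}$$

An agent's expected number of errors is a constant minus a linear form in $x_1,x_2,z_1,z_2$. The coefficient of each variable is the number of positive labels on the corresponding point minus the number of negative labels. We call any positive multiple of this form, plus any constant, a *score* of the type. An agent has an even number of copies of each point, and at least $200L$ of them. Hence every form with integer coefficients of absolute value at most $100L$ is a score of some type of that agent.

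The prior uses three types for agent $i$:

| Type | Outer point $i$ | Inner point $i$ | Each of the other two points | Probability |
|---|---|---|---|---|
| $T_0$ | all $-$ | all $-$ | all $-$ | $1-L^{-2}-L^{-3}$ |
| $T_1$ | all $+$ | all $-$ | half $+$, half $-$ | $L^{-2}$ |
| $T_2$ | all $+$ | all $+$ | half $+$, half $-$ | $L^{-3}$ |

Type $T_2$ has score $Lx_i+z_i$. Put $\gamma=10^{-4}$ and $\varepsilon=\gamma/L$.

**LEMMA 3.2.** *No SP mechanism satisfies all of the following conditions together with their mirror images, obtained by exchanging the agents:*

- *(a) at $(T_2,T_1)$, $x_2\ge1-\gamma$;*
- *(b) at $(T_1,T_1)$, $x_1,x_2\ge1-\varepsilon$;*
- *(c) at $(T_2,T_0)$, $z_1\ge1-\varepsilon$.*

**PROOF.** Suppose that one does. Define

$$F=(1-x_2-z_1)+4L(1-x_1).$$

Both summands are nonnegative by (2), and $F$ vanishes exactly on lotteries over $(2,0)$ and $(1,1)$. We use four auxiliary types, all with admissible coefficients. Agent 1 has types $U$ and $W_1$, with scores $z_1-F$ and $2z_1+z_2$. Agent 2 has types $V$ and $W_2$, with scores $-z_1-25F$ and $z_1+2z_2$.

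*The profile $(U,T_1)$.* At $(T_1,T_1)$, condition (b) gives $F\le\varepsilon+4L\varepsilon\le5\gamma$. Type $U$ could report $T_1$, so at $(U,T_1)$ we have $F\le z_1+5\gamma$.

At $(T_2,T_1)$, condition (a) gives $z_1\le\gamma$, and so $Lx_1+z_1\le L+\gamma$. Type $T_2$ does not gain by reporting $U$, so at $(U,T_1)$ we also have $z_1\le\gamma+L(1-x_1)\le\gamma+F/4$. The two inequalities give $F\le8\gamma$ and $z_1\le3\gamma$.

*The profile $(U,V)$.* Type $V$ could report $T_1$, so $z_1+25F\le203\gamma$. In particular, the score $z_1-F$ of type $U$ is at most $203\gamma$.

*The profile $(W_1,T_0)$.* Type $W_1$ could report $T_2$, so (c) gives $2z_1+z_2\ge2-2\varepsilon$. By (2), $x_1\ge z_1\ge1-2\varepsilon$. Hence $F\le2\varepsilon+8L\varepsilon\le10\gamma$.

*The profile $(W_1,V)$.* Type $V$ could report $T_0$, so $z_1+25F\le1+250\gamma$, and thus $F\le0.04+10\gamma$. Type $U$ does not gain by reporting $W_1$ against $V$, so $z_1-F\le203\gamma$. Therefore

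$$1-x_2\le z_1+F\le203\gamma+2F\le0.08+223\gamma<0.11.$$

*The profile $(W_1,T_2)$.* Agent 2 could report $V$, so $Lx_2+z_2\ge0.89L$. Hence $x_2\ge0.89-1/L\ge0.84$, and $z_1\le0.16$. Agent 1 could report $T_0$, so the mirror image of (c) gives $2z_1+z_2\ge1-\varepsilon$. Consequently,

$$z_1+2z_2=2(2z_1+z_2)-3z_1\ge2-2\varepsilon-0.48>3/2.$$

*The profile $(W_1,W_2)$.* Agent 2 could report $T_2$, so $z_1+2z_2>3/2$. The mirror image of the whole argument gives $2z_1+z_2>3/2$ at the same profile. Adding them yields $z_1+z_2>1$, contrary to (2). □

We next bound the optimum. At $(T_s,T_t)$ with $s+t\le2$, the classifier $(s,t)$ can err only on the $4h$ light examples, and it makes no errors if $s=t=0$. If $s+t>2$, the classifier $(1,1)$ errs on at most $2hL^3$ examples that are not light. The event $(s,t)\ne(0,0)$ has probability at most $3L^{-2}$, and the event $s+t>2$ has probability at most $3L^{-5}$. Thus

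$$\mathrm{OPT}(\mu)\le4h\cdot3L^{-2}+2hL^3\cdot3L^{-5}=18h/L^2.$$

By the lemma, an SP mechanism violates (a), (b), (c), or one of their mirror images. The offending profile alone contributes more than, respectively,

$$L^{-5}\cdot hL^4\cdot\gamma,\qquad L^{-4}\cdot hL^4\cdot\varepsilon,\qquad \tfrac12L^{-3}\cdot hL^3\cdot\varepsilon$$

expected errors. Each of these is at least $\gamma h/(2L)\ge(\gamma L/36)\,\mathrm{OPT}(\mu)$. □

### 3.1 A lower bound for Bayesian mechanisms

Some loss remains under BIC, because an agent can exaggerate a weak preference. The problem $\mathrm{QUOTA}_N$ has $N^2$ input points. Its classifiers are all the labelings with at least $N$ negative points.

**THEOREM 3.3.** *For every $\alpha<3$ and all sufficiently large $N$, there is an instance of $\mathrm{QUOTA}_N$ on which no BIC mechanism is an $\alpha$-approximation.*

**PROOF.** There are $N^2$ agents, and agent $i$ holds $2N+1$ copies of point $i$. With probability $1-1/N$ it is *firm*, and labels all of them positively. Otherwise it is *mild*, and labels a fixed set of $N+1$ copies positively.

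Both types want to minimize the probability that point $i$ is classified as negative. Under a BIC mechanism this probability must therefore have the same value $\pi_i$ for both. Feasibility gives $\sum_i\pi_i\ge N$.

Let $B$ be the number of mild agents, so that $\mathbb E[B]=N$ and $\mathrm{Var}(B)\le N$. Each mild agent suffers at least $N$ errors. The mechanism's expected number of errors is thus at least

$$(1-1/N)(2N+1)N+N^2=3N^2-N-1.$$

The benchmark may make exactly $N$ points negative, taking those of mild agents first. This causes at most $NB+N+(2N+1)\max\{N-B,0\}$ errors. Hence $\mathrm{OPT}(\mu)\le N^2+N+(2N+1)\sqrt N$, and the quotient of the two bounds tends to 3. □

## 4. THE ENVY-FREE RELABELING MECHANISM

Let $\mathcal A$ be any mechanism, possibly a manipulable one, such as ERM with fixed tie-breaking. We replace each agent's report by a random surrogate labeling and then run $\mathcal A$. If the surrogates have the same distribution as the true labelings, then the replacement of one agent's report is invisible to the others. Incentives can therefore be repaired for each agent separately.

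Identify $\mathcal Y_i$ with $\{0,1\}^{m_i}$, where 1 stands for $+$. For $Z\in\mathcal Y_i$, let $v_i(Z)\in[0,1]^{m_i}$ list the probabilities that $\mathcal A(Z,Y_{-i})$ labels the points of $X_i$ positively, where $Y_{-i}\sim\mu_{-i}$. If $Z$ is submitted on behalf of an agent of type $Y_i$, its expected number of errors is

$$\mathbb E_{Y_{-i}}\big[\mathrm{err}_i(\mathcal A(Z,Y_{-i}),Y_i)\big]=\|Y_i-v_i(Z)\|_1.\tag{3}$$

For a lottery $q$ over $\mathcal Y_i$, put $\mathrm{cost}_i(Y_i,q)=\mathbb E_{Z\sim q}\|Y_i-v_i(Z)\|_1$.

---

**Algorithm 1: ENVY-FREE RELABELING (EFR)**

1. Before reading the reports, choose for each agent $i$ a family of lotteries $(q^i_t)_{t\in\mathcal Y_i}$ over $\mathcal Y_i$. Choose it to minimize $\sum_t\mu_i(t)\,\mathrm{cost}_i(t,q^i_t)$ subject to
$$\sum_t\mu_i(t)\,q^i_t=\mu_i,\qquad \mathrm{cost}_i(t,q^i_t)\le\mathrm{cost}_i(t,q^i_{t'})\quad\text{for all }t,t'.$$
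2. Given the reports $\overline Y_1,\dots,\overline Y_n$, draw $Z_i\sim q^i_{\overline Y_i}$ independently for all $i$.
3. Return $\mathcal A(Z_1,\dots,Z_n)$.

---

Step 1 is a linear program. It is feasible, since every type may be given the lottery $\mu_i$. That solution ignores the reports, and our task is to show that a much better one exists.

**THEOREM 4.1.** *For every concept class, every instance and every $\mathcal A$, the EFR mechanism is BIC. When the reports are truthful and $Y\sim\mu$, its output has the same distribution as $\mathcal A(Y)$, and for every agent $i$,*

$$\mathbb E\big[\mathrm{err}_i(\mathrm{EFR}(Y),Y_i)\big]\le(2+\sqrt2)\;\mathbb E\big[\mathrm{err}_i(\mathcal A(Y),Y_i)\big].$$

*In particular, EFR with $\mathcal A=\mathrm{ERM}$ is a BIC $(2+\sqrt2)$-approximation.*

The proof uses only one feature of classification, namely that the cost in (3) is a distance.

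**Envy-free assignments.** Let $\Theta$ and $J$ be finite nonempty sets of *types* and *items*, placed in a metric space with distance $\rho$. Several of them may share a location. For a lottery $q$ over $J$, write $\rho(t,q)=\mathbb E_{j\sim q}[\rho(t,j)]$. An *assignment* is a family $(q_t)_{t\in\Theta}$ of such lotteries. It is *envy-free* if $\rho(t,q_t)\le\rho(t,q_{t'})$ for all $t,t'$.

**THEOREM 4.2.** *Let $\lambda$ be a distribution on $\Theta$, let $\sigma:\Theta\to J$, and let $\nu$ be the distribution of $\sigma(t)$ for $t\sim\lambda$. There is an envy-free assignment with $\sum_t\lambda(t)q_t=\nu$ and*

$$\sum_t\lambda(t)\rho(t,q_t)\le(2+\sqrt2)\sum_t\lambda(t)\rho(t,\sigma(t)).$$

We first replace the supply constraint by a shadow price $p(j)$ for each item. These prices belong to the analysis only. The agents never pay them, and so ignore them when choosing. As in the Lagrangian method of Jain and Vazirani [11], we may lose a factor on the distances but must lose nothing on the prices. Write $p(q)=\mathbb E_{j\sim q}[p(j)]$.

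**LEMMA 4.3.** *For every $p:J\to\mathbb R$ there is an envy-free assignment such that, for all $t\in\Theta$ and $j\in J$,*

$$\rho(t,q_t)+p(q_t)\le(2+\sqrt2)\,\rho(t,j)+p(j).$$

**PROOF.** We build a menu of lotteries and give each type its favorite, which makes the assignment envy-free. On this menu, each overpriced item is diluted with a cheaper substitute.

Let $\beta=1+\sqrt2$. For any point $y$ of the space define

$$P(y)=\min_{j\in J}\big(p(j)+\rho(y,j)\big).$$

By the triangle inequality, $P(y)\le P(y')+\rho(y,y')$. For each item $j$, choose a *substitute* $\bar j$ that attains the minimum in $P(j)$, and put

$$\delta_j=\rho(j,\bar j),\qquad e_j=p(j)-P(j)\ge0.$$

Since $P(j)\le P(\bar j)+\delta_j\le p(\bar j)+\delta_j=P(j)$, we have $e_{\bar j}=0$. Define

$$s_j=\begin{cases}0&\text{if }e_j=0,\\ e_j/(\beta\delta_j)&\text{if }0<e_j<\beta\delta_j,\\ 1&\text{otherwise.}\end{cases}$$

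Let $r_j$ be the lottery that gives $\bar j$ with probability $s_j$ and $j$ otherwise. The menu is $\{r_j:j\in J\}$. It contains every substitute undiluted, because $s_{\bar j}=0$. In all three cases $\beta s_j\delta_j\le e_j$, that is,

$$\beta\,\rho(j,r_j)+P(j)\le p(j)\qquad\text{for all }j\in J.\tag{4}$$

Fix a type $t$. Let $q_t$ minimize $\rho(t,\cdot)$ over the menu, and let $u=\rho(t,q_t)$. We claim that

$$p(q_t)\le P(t)+\sqrt2\,u.\tag{5}$$

Write $q_t=r_g$ for an item $g$. We may assume $s_g<1$, since otherwise $r_g=r_{\bar g}$. Abbreviate $s=s_g$ and $\delta=\delta_g$, so that $e_g=\beta s\delta$. Put

$$a=\rho(t,g),\qquad b=\rho(t,\bar g)-\rho(t,g).$$

Then $u=a+sb$. The item $\bar g$ is on the menu, so $a+sb\le a+b$, and $s<1$ implies $b\ge0$. The triangle inequality gives $\delta\le2a+b$. The price of the chosen lottery is

$$p(q_t)=(1-s)\big(P(g)+\beta s\delta\big)+s\big(P(g)-\delta\big)=P(g)+s(\sqrt2-\beta s)\,\delta.$$

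Let $\kappa=\max\{0,\,s(\sqrt2-\beta s)\}$. Clearly $\kappa\le\sqrt2\,s$. Maximizing the quadratic also gives $2\kappa\le1/\beta=\sqrt2-1$. Using $P(g)\le P(t)+a$, we obtain

$$p(q_t)\le P(t)+a+\kappa(2a+b)\le P(t)+\sqrt2\,a+\sqrt2\,sb=P(t)+\sqrt2\,u.$$

This proves (5).

Now let $j$ be any item. Type $t$ could have chosen $r_j$, so $u\le\rho(t,j)+\rho(j,r_j)$. Also $P(t)\le P(j)+\rho(t,j)$. Applying (5) and then (4),

$$\begin{aligned}u+p(q_t)&\le\beta u+P(t)\\&\le(\beta+1)\rho(t,j)+\beta\rho(j,r_j)+P(j)\\&\le(2+\sqrt2)\rho(t,j)+p(j).\qquad\square\end{aligned}$$

**PROOF OF THEOREM 4.2.** The envy-free assignments form a polytope $\mathcal E$. Consider the linear program that minimizes $\sum_t\lambda(t)\rho(t,q_t)$ over $\mathcal E$ subject to $\sum_t\lambda(t)q_t=\nu$. It is bounded, and it is feasible because we may take $q_t=\nu$ for all $t$. By linear programming duality, there are multipliers $p\in\mathbb R^J$ for the equality constraints such that its value equals

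$$\min_{q\in\mathcal E}\ \sum_t\lambda(t)\big(\rho(t,q_t)+p(q_t)\big)-p(\nu).$$

Take the assignment that Lemma 4.3 provides for this $p$, and apply its guarantee to each $t$ with $j=\sigma(t)$. Since $\sum_t\lambda(t)p(\sigma(t))=p(\nu)$, the prices cancel. The value is therefore at most $(2+\sqrt2)\sum_t\lambda(t)\rho(t,\sigma(t))$. □

**PROOF OF THEOREM 4.1.** By the first constraint in Step 1, the surrogate of a truthful agent $i$ has distribution $\mu_i$. The pairs $(Y_i,Z_i)$ are independent across agents. Hence $Z\sim\mu$ under truthful reporting, which proves the assertion about the output.

Suppose that all agents other than $i$ are truthful. Then $Z_{-i}\sim\mu_{-i}$, independently of agent $i$'s type, report and surrogate. By (3), if agent $i$ has type $t$ and reports $t'$, its expected number of errors is $\mathrm{cost}_i(t,q^i_{t'})$. The second constraint in Step 1 says that $t'=t$ minimizes this quantity. Thus EFR is BIC.

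Finally, apply Theorem 4.2 in $(\mathbb R^{m_i},\|\cdot\|_1)$. Take $\Theta$ and $J$ to be copies of $\mathcal Y_i$, with type $t$ placed at $t$ and item $Z$ placed at $v_i(Z)$. Let $\lambda=\mu_i$ and let $\sigma$ be the identity, so that $\nu=\mu_i$. The value of the program in Step 1, which is agent $i$'s expected number of errors under EFR, is then at most

$$(2+\sqrt2)\sum_t\mu_i(t)\|t-v_i(t)\|_1=(2+\sqrt2)\,\mathbb E\big[\mathrm{err}_i(\mathcal A(Y),Y_i)\big].$$

Summing over the agents with $\mathcal A=\mathrm{ERM}$ gives the approximation ratio. □

**REMARK 4.4.** For $n\ge3$, it is enough that the agents know the prior. Following the cross-checking idea of implementation theory [12], ask each agent to name a prior along with its labels. Run EFR for the prior named by a strict majority, and return a fixed classifier if there is none. One deviating agent cannot change the majority, so honesty remains an equilibrium with the same guarantee. This also covers correlated labelings that are independent conditional on a state observed by all the agents.

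## 5. SPECIFIC CONCEPT CLASSES

Theorem 4.1 applies to every class, so only the lower bounds need to be transferred. As in [16], we add examples that make unwanted classifiers expensive. Some care is needed because a mechanism may use those classifiers for free at profiles of probability zero.

**LEMMA 5.1.** *Let $H$ be a finite set of labeled examples, and suppose that the set $\mathcal C_H$ of classifiers in $\mathcal C$ that agree with $H$ is nonempty. If some instance for $\mathcal C_H$ admits no SP $\alpha$-approximation, then neither does some instance for $\mathcal C$ with the same $k$. The same holds with BIC in place of SP.*

**PROOF.** Let $\mu$ be the prior of the given instance, and write $\mathrm{OPT}_H$ for the benchmark over $\mathcal C_H$. For $\eta\in(0,1)$, obtain a product prior $\mu^\eta$ by mixing each $\mu_i$ with the uniform distribution, which receives weight $\eta$. For each example in $H$, add $R$ agents who hold only that example and have its label with probability one. The optimum of the enlarged instance over $\mathcal C$ is at most $\mathrm{OPT}_H(\mu^\eta)$.

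Suppose that each enlarged instance has an SP (respectively, BIC) $\alpha$-approximation. Fix the reports of the added agents at their true values. This gives a mechanism $\mathcal M_{\eta,R}$ for the original agents that is SP (respectively, BIC for $\mu^\eta$). For $Y\sim\mu^\eta$ it satisfies

$$\mathbb E\big[\mathrm{err}(\mathcal M_{\eta,R}(Y),Y)\big]+R\cdot\Pr\big[\mathcal M_{\eta,R}(Y)\notin\mathcal C_H\big]\le\alpha\,\mathrm{OPT}_H(\mu^\eta).$$

Identify classifiers that agree on the finitely many points involved. The mechanisms then form a compact set. The incentive constraints are closed conditions on the mechanism and prior jointly, and the expected errors and $\mathrm{OPT}_H$ are continuous.

Let $R\to\infty$ along a convergent subsequence. The limit $\mathcal M_\eta$ leaves $\mathcal C_H$ with probability zero. Since $\mu^\eta$ has full support, this is true at every profile. Now let $\eta\to0$ along a convergent subsequence. The limit is an SP (respectively, BIC) $\alpha$-approximation for $\mathcal C_H$ and $\mu$, a contradiction. □

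### 5.1 Boolean Conjunctions

Let $\mathrm{CONJ}_d$ be the class of conjunctions of literals on $\{T,F\}^d$.

**THEOREM 5.2.** *Under known product priors, SP mechanisms for $\mathrm{CONJ}_4$ have ratio $\Omega(k^{1/5})$. For every $\alpha<3$ there are $d$ and an instance of $\mathrm{CONJ}_d$ with no BIC $\alpha$-approximation.*

**PROOF.** Name each input point by its set of false variables. Include the point $\emptyset$ in $H$ with a positive label. The remaining conjunctions have no negated literals, and such a conjunction is positive on a point exactly when it uses no variable in that point's set.

For GRID, take outer points $\{1\},\{2\}$ and corresponding inner points $\{1,3\},\{2,4\}$. A positive inner point forces a positive outer point, and all nine pairs of levels occur. Adding negative examples at $\{1,2,3\}$ and $\{1,2,4\}$ to $H$ excludes exactly the pairs with $\ell_1+\ell_2>2$.

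For $\mathrm{QUOTA}_N$, take $d=N^2$ and the points $\{1\},\dots,\{d\}$. Add a negative example at every set of $d-N+1$ variables. The surviving conjunctions are those with at least $N$ variables, and they induce exactly the classifiers of $\mathrm{QUOTA}_N$.

Lemma 5.1 and Theorems 3.1 and 3.3 complete the proof. □

### 5.2 Linear Separators

Let $\mathrm{LINEAR}_d$ be the class of classifiers on $\mathbb R^d$ that are positive exactly when $\mathbf w\cdot\mathbf x+w_0\ge0$.

**THEOREM 5.3.** *Under known product priors, SP mechanisms for $\mathrm{LINEAR}_2$ have ratio $\Omega(k^{1/5})$. For every $\alpha<3$ there are $d$ and an instance of $\mathrm{LINEAR}_d$ with no BIC $\alpha$-approximation.*

**PROOF.** Include a negative example at the origin in $H$. This forces $w_0<0$, so we may scale to $w_0=-1$.

For GRID, add a negative example at $(1/3,1/3)$, which imposes $w_1+w_2<3$. Let outer point $i$ be the unit vector $\mathbf e_i$, and let inner point $i$ be $\mathbf e_i/2$. They are positive when $w_i\ge1$ and $w_i\ge2$, respectively. Hence $\ell_1+\ell_2\le2$, and every such pair is realized by $\mathbf w=(\ell_1,\ell_2)$.

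For $\mathrm{QUOTA}_N$ with $N\ge2$, take $d=N^2$ and the points $\mathbf e_1,\dots,\mathbf e_d$. Add negative examples at each $-d\,\mathbf e_i$ and at $(1,\dots,1)/(d-N)$. These impose $w_i>-1/d$ and $\sum_iw_i<d-N$. If $r$ of the points are positive, then $r-1<\sum_iw_i<d-N$, so $r\le d-N$. Conversely, any set of at most $d-N$ points is realized by taking $w_i=1$ on the set and $w_i=-1/(2d)$ elsewhere.

Again, apply Lemma 5.1 to Theorems 3.1 and 3.3. □

## 6. DISCUSSION

With independent agents, private labels cost only a constant factor in accuracy, however much data each agent holds and however complicated the concept class is. Requiring dominant strategies can add a polynomial factor on the same instances. In this setting, the conflict between more data and better guarantees observed in [16] comes from the solution concept.

We have not determined the best universal constant, which lies between $3$ and $2+\sqrt2\approx3.41$. Any improvement in Lemma 4.3, a statement about a single agent choosing from a menu, would carry over to Theorem 4.1.

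The mechanism has the usual limitations of Bayesian design. Its guarantee is an average over the prior, and honesty need not be its only equilibrium. We also make no claim of computational efficiency, since the vectors $v_i(Z)$ are expectations over all the other agents' labelings. Finally, the resampling argument needs independence, at least conditional on what the agents commonly observe. Whether a constant ratio is possible under every correlated prior remains open.
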